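\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Pw}{\mathcal{P}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}
\title{\textbf{The Exact Channel Power Region for Linear Control\\ with Two-Channel Constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unstable, strictly proper, continuous-time plant is controlled through an up-link and a down-link, each with additive white Gaussian noise and a limit on its input power. We ask which pairs of limits allow stabilization when linear channel filters are designed together with a linear controller. For scalar minimum phase plants without imaginary poles, we determine this region explicitly in terms of elliptic integrals. It depends on the plant only through the sum $h$ of the unstable poles. If the links have equal signal-to-noise ratios, the threshold is $\kappa_*h$ with $\kappa_*\approx5.162$, compared with $2h$ for a single noisy link. The same bounds are necessary for multivariable plants with arbitrary zeros, and for all exponentially stabilizing finite-dimensional linear time-varying schemes with any number of parallel subchannels. For the scalar plants above we also obtain the least error in tracking a constant random reference under both power limits. The proof converts the design into a Hele-Shaw free boundary problem, which is solved by means of a first integral. Nonlinear coding is not considered.
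\end{abstract}

\section{Introduction}

In a networked control system, noise in a communication link has to be overcome by transmit power. For a single link the necessary power is known. Braslavsky, Middleton and Freudenberg \cite{BMF} showed that the infimal signal-to-noise ratio (SNR) for stabilizing a continuous-time minimum phase plant over a white Gaussian channel is $2h$, where $h$ is the sum of the unstable poles. Linear time-invariant (LTI) feedback attains this infimum, which agrees with the bound given by Shannon capacity. Johannesson, Rantzer and Bernhardsson \cite{JRB} reduced the joint design of the filters at the two ends of one discrete-time link to a convex program and a spectral factorization.

A remote controller needs two links. Y\"uksel and Ba\c{s}ar \cite{YB} studied stability under general coding over noisy forward and reverse channels. Zaidi, Oechtering, Y\"uksel and Skoglund \cite{ZOYS} treated Gaussian cascades. They gave an information-theoretic necessary condition and a sufficient condition based on memoryless linear relays, and the two do not meet. Gan, Ouyang and Liu \cite{GOL} recently found the stability condition of a particular up-link and down-link scheme for a first-order plant. Chen, Hu, Guan, Chi and He \cite{Chen}, whose work prompted this paper, considered plants with repeated poles and zeros and with filters, noise and a power limit in both links. They minimized a weighted tracking index and evaluated the two channel powers at the minimizer. Their filters are prescribed, and their formulas involve inner-outer factorizations that depend on every pole and on its multiplicity.

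This leaves a basic question. How much of that power is forced by the plant, and how much is due to the choice of filters? Equivalently, what replaces the number $2h$ when both links are noisy and the filters are chosen as well as possible?

The contributions of this paper are as follows. First, we give an explicit family of lower bounds on the two powers. They hold for every strictly proper multivariable plant and every exponentially stabilizing finite-dimensional linear scheme, time-varying or not. Second, for scalar minimum phase plants without imaginary poles, we show that these bounds describe the region exactly. For such plants the number, multiplicities and frequencies of the unstable poles matter only through $h$, and linear modulation, time sharing and parallel subchannels give no gain over one LTI filter. With equal SNRs, the second noisy link raises the threshold by about $4.12$ dB. Finally, for the same plants we find the optimal error in tracking the constant random reference of \cite{Chen}, with the power limits imposed as hard constraints. To our knowledge, neither the region nor its equal-SNR threshold has been determined before.

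The problem and the main outside tool, a theorem of Hedenmalm and Shimorin \cite{HS}, are stated in Section \ref{se2}. Section \ref{se3} contains the results and their proofs. Examples follow in Section \ref{se4}, and Section \ref{se5} concludes.

We write $\|f\|_p^p=\frac1{2\pi}\int_{\mathbb R}|f(i\omega)|^p\,d\omega$ for transfer functions. The Hilbert--Schmidt and trace norms of operators are $\|\cdot\|_{\HS}$ and $\|\cdot\|_{\tr}$. The open unit disc is $\mathbb D$, and $t_+=\max(t,0)$. For $\zeta=\xi+i\eta$ we put $\partial=\frac12(\partial_\xi-i\partial_\eta)$.

\section{Problem Formulation}\label{se2}

Let $P$ be a real, rational, strictly proper plant, given in a minimal realization. Let $p_1,\dots,p_n$, with $n\ge1$, be its poles in the open right half-plane, repeated according to multiplicity, and put
\[
h=\sum_{j=1}^n\Re p_j .
\]
The loop is
\begin{equation}\label{loop}
y=PF_1(u+n_1),\qquad v=F_2y,\qquad u=K_1r+K_2(v+n_2).
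\end{equation}
Here $u$ and $v$ are the inputs of the down-link and the up-link. The noises $n_1,n_2$ are white Gaussian with intensities $\sigma_1^2I,\sigma_2^2I$, where $\sigma_1,\sigma_2>0$. The reference is $r(t)=C$, where $C$ has mean zero and variance $\sigma_r^2$. The three sources are independent and the initial state is zero. Except in the tracking problem we take $r=0$.

A \emph{linear scheme} consists of filters $F_1,F_2$ and a two-parameter controller $[K_1\ K_2]$. These are finite-dimensional linear state-space systems with bounded, piecewise continuous, possibly time-varying coefficients. The dimensions of $u$ and $v$ may be chosen freely. The map $K_2$ has no direct feedthrough, since white noise has infinite power. The scheme is \emph{stabilizing} if the closed loop is uniformly exponentially stable.

The power of a signal $f$ is $\Pw(f)=\limsup_{\tau\to\infty}\tau^{-1}E\int_0^\tau|f|^2dt$. The constraints and the normalized SNRs are
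\begin{equation}\label{power}
\Pw(u)<\Gamma_u,\quad \Pw(v)<\Gamma_y,\qquad\qquad
\gamma_1=\frac{\Gamma_u}{\sigma_1^2h},\quad \gamma_2=\frac{\Gamma_y}{\sigma_2^2h}.
\end{equation}

\begin{remark}
For $F_2=1$, (\ref{loop}) is the loop of \cite{Chen} with noise filters $H_1=F_1$ and $H_2=1$. The difference is that $F_1$ is now a design variable. All our constructions have this form.
\end{remark}

The following assumption is not needed for the lower bound.

\begin{assumption}\label{as}
The plant $P$ is scalar, has no zeros in $\Re s\ge0$, and has no poles on the imaginary axis.
\end{assumption}

We next define the function that describes the answer. For $\alpha\in[0,1]$ put
\[
\beta=1-\alpha,\quad \theta=2\sqrt{\alpha\beta},\quad k=|\alpha-\beta|,\quad a=1+\theta,\quad b=1-\theta ,
\]
so that $ab=k^2$. For $0<\alpha<1$ and $\lambda>0$, define $\xi_0(\lambda)>0$ and an incomplete elliptic integral $\rho(\lambda)$ by
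\begin{equation}\label{rho}
a\sinh^2\xi_0(\lambda)=\sqrt{\theta^2+\lambda^2}-\theta,\qquad
\rho(\lambda)=\int_0^{\xi_0(\lambda)}\frac{d\xi}{\sqrt{\lambda^2+k^2\sinh^2\xi}} .
\end{equation}
For $A>k$ let
\begin{equation}\label{Lam}
\Lambda(A)=\frac1\pi\int_0^{\pi/2}\!\!\int_0^{\pi/2}\sqrt{A^2-k^2\sin^2\eta\,\sin^2t}\;dt\,d\eta
-\frac1{2\pi}\int_0^A\rho(\lambda)\sqrt{A^2-\lambda^2}\,d\lambda ,
\end{equation}
and set
\begin{equation}\label{kappa}
\kappa(\alpha)=\max_{A>k}\Lambda(A)\quad(0<\alpha<1),\qquad \kappa(0)=\kappa(1)=2 .
\end{equation}
Lemma \ref{le2} shows that $\Lambda$ is strictly concave and attains its maximum. No plant data enter $\kappa$.

We use the following form of the main results of \cite{HS} on Hele-Shaw flow on complete, simply connected surfaces of nonpositive curvature.

\begin{theorem}[Hedenmalm--Shimorin]\label{thHS}
Let $H>0$ be real-analytic on $\mathbb C$, with $\log H$ subharmonic and the metric $H|d\zeta|^2$ complete. For each $m>0$ there is exactly one bounded domain $D_m\ni0$ whose boundary is a real-analytic Jordan curve and which satisfies
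\[
\int_{D_m}fH\,d\xi\,d\eta=mf(0)
\]
for all bounded harmonic functions $f$ on $D_m$. Every point of $\mathbb C\setminus\{0\}$ lies on one of the curves $\partial D_m$.
\end{theorem}

\section{Power and Tracking Performance Limitations}\label{se3}

Our first result is the lower bound.

\begin{theorem}\label{th1}
Let $P$ be any plant as in Section \ref{se2}, possibly multivariable or non-minimum phase. For every stabilizing linear scheme and every $\alpha\in[0,1]$,
\begin{equation}\label{lower}
\liminf_{\tau\to\infty}\frac1\tau E\int_0^\tau\Big(\alpha\frac{|u|^2}{\sigma_1^2}+\beta\frac{|v|^2}{\sigma_2^2}\Big)dt\ \ge\ \kappa(\alpha)\,h .
\end{equation}
\end{theorem}

The idea is as follows. An eigenvalue $z$ of the complementary sensitivity costs weighted power at least
\begin{equation}\label{Phi}
\Phi(z)=|z|^2+\theta\,|z(1-z)| ,
\end{equation}
while it contributes $\log|1-z|$ to Bode's integral. Lemma \ref{le1} compares these two functions sharply, up to a subharmonic term. Lemma \ref{le2} computes the constant.

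\begin{lemma}\label{le1}
Let $0<\alpha<1$. There are a constant $c>0$ and a continuous subharmonic function $U$ on $\mathbb C$, with $U(z)=O(|z|)$ as $z\to0$, such that
\begin{equation}\label{point}
\Phi(z)\ge c\log|1-z|+U(z)\qquad(z\in\mathbb C).
\end{equation}
Moreover, there is a function $\varphi$, analytic near $\overline{\mathbb D}$ and with real Taylor coefficients, such that:
\begin{enumerate}
\item[(i)] $\varphi(1)=\varphi'(1)=0$, and the only zero of $1-\varphi$ in $\overline{\mathbb D}$ is a simple zero at $0$;
\item[(ii)] $U\circ\varphi$ is harmonic in $\mathbb D$, and (\ref{point}) is an equality on $\varphi(\partial\mathbb D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Substitute $z=\cosh^2(\zeta/2)$ with $\zeta=\xi+i\eta$. Then $4(|z|^2-\Re z)=\sinh^2\xi-\sin^2\eta$ and $4|z(1-z)|=\sinh^2\xi+\sin^2\eta$. Hence
\[
\Phi(z)=\Re z+Q(\zeta),\qquad Q=\tfrac14(a\sinh^2\xi-b\sin^2\eta).
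\]
The Laplacian of $Q$ is
\begin{equation}\label{H}
H=\tfrac12(a\cosh2\xi-b\cos2\eta)=\theta+a\sinh^2\xi+b\sin^2\eta=|\sinh\zeta|^2+\theta|\cosh\zeta|^2 .
\end{equation}
Thus $H\ge\theta>0$ and $\log H$ is subharmonic, so Theorem \ref{thHS} applies. Choose $m$ with $i\pi\in\partial D_m$, and put
\[
D=D_m,\qquad c=\frac m{4\pi}.
\]
By uniqueness, $D$ is symmetric in both axes. Let $\zeta(w)$ map $\mathbb D$ conformally onto $D$ with $\zeta(0)=0$ and $\zeta'(0)>0$. This map extends conformally across the circle. It is odd, has real coefficients, maps each quadrant into itself, and satisfies $\zeta(i)=i\pi$.

Define the potential
\[
V(\zeta)=\frac1{2\pi}\int_D\log|\zeta-\zeta_1|\,H(\zeta_1)\,d\xi_1d\eta_1-2c\log|\zeta| .
\]
It is $C^1$ away from $0$ and even in $\xi$ and in $\eta$. It satisfies $\Delta V=H1_D-m\delta_0$, and $V$ and $\nabla V$ vanish off $D$ by the mean value property. Consequently
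\[
G=4\,\partial(Q-V)
\]
is odd and meromorphic in $D$, with one pole, of principal part $4c/\zeta$. On the boundary,
\begin{equation}\label{Gb}
G=4\,\partial Q=\tfrac12(a\sinh2\xi+ib\sin2\eta).
\end{equation}
These boundary values are real-analytic, so $G$ extends analytically across $\partial D$. In particular $\nabla V$ is Lipschitz near $\partial D$.

On $D_+=D\cap\{\xi>0\}$ we have $\Delta V_\xi=a\sinh2\xi>0$. The function $V_\xi$ vanishes on $\partial D_+\setminus\{0\}$, and near $0$ it equals $-2c\xi/|\zeta|^2+o(1)$. The maximum principle gives $V_\xi<0$ in $D_+$. Integrating along horizontal lines from $\xi=+\infty$ shows that $V\ge0$. It also shows that $\xi+i\eta\in D_+$ implies $V(i\eta)>0$, and hence $i\eta\in D$. Since $\pm i\pi\notin D$ and $D$ is connected, $D\subset\{|\eta|<\pi\}$. The translates $D+2\pi ij$, $j\in\mathbb Z$, are therefore disjoint.

The sum $\sum_jV(\zeta+2\pi ij)$ is even and $2\pi i$-periodic, so it is a function of $z$. Put
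\[
U(z)=\Phi(z)-c\log|1-z|-\sum_{j\in\mathbb Z}V(\zeta+2\pi ij).
\]
Then (\ref{point}) holds because $V\ge0$. Since $1-z=-\sinh^2(\zeta/2)$, the logarithmic singularities cancel, and
\[
\Delta_\zeta U=H\Big(1-\sum_j1_{D+2\pi ij}\Big)\ge0 .
\]
Thus $U$ is continuous, and it is subharmonic off $\{0,1\}$ and hence everywhere. Near $\zeta=i\pi$ the sum of potentials is $O(|\zeta-i\pi|^2)=O(|z|)$, so $U(z)=O(|z|)$.

Finally, define $\varphi$ by $\varphi(-w^2)=\cosh^2(\zeta(w)/2)$. Property (i) follows from $\zeta(i)=i\pi$, $\zeta'(0)\ne0$ and $\overline D\subset\{|\eta|\le\pi\}$. Property (ii) holds because $\Delta_\zeta U=0$ in $D$ and all the translated potentials vanish on $\partial D$.
\end{proof}

\begin{lemma}\label{le2}
Let $0<\alpha<1$. The function $\Lambda$ is strictly concave on $(k,\infty)$ and attains its maximum. The constant constructed in Lemma \ref{le1} is $c=\kappa(\alpha)$.
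\end{lemma}

\begin{proof}
Differentiation of (\ref{Lam}) gives
\begin{equation}\label{dLam}
\Lambda'(A)=\frac1\pi\int_0^{\pi/2}\!\!\int_0^{\pi/2}\frac{A\,dt\,d\eta}{\sqrt{A^2-k^2\sin^2\eta\sin^2t}}-\frac1{2\pi}\int_0^{\pi/2}A\rho(A\cos t)\,dt .
\end{equation}
The first term is nonincreasing, and $\lambda\rho(\lambda)$ is strictly increasing by (\ref{rho}). So $\Lambda$ is strictly concave. From now on let
\[
A=\frac{8c}{\zeta'(0)},\qquad \lambda(w)=\frac A2\Big(w+\frac1w\Big).
\]
It remains to prove that $A>k$, $\Lambda'(A)=0$ and $\Lambda(A)=c$.

\emph{Step 1: a first integral.} Expanding the squares in (\ref{H}) and (\ref{Gb}) gives
\[
H^2-(4\partial Q)^2=\tfrac14(a^2+b^2-2ab\cosh2\zeta).
\]
Equivalently,
\begin{equation}\label{ident}
(4\partial Q)^2-k^2\sinh^2\zeta=H^2-\theta^2\qquad\text{on }\mathbb C .
\end{equation}
The function $G(\zeta(w))^2-k^2\sinh^2\zeta(w)-\lambda(w)^2$ is even, and its double pole at $0$ cancels by the choice of $A$. By (\ref{ident}) it is real on the unit circle, so it is constant. It vanishes at $w=i$. Therefore
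\begin{equation}\label{first}
G(\zeta(w))^2=\lambda(w)^2+k^2\sinh^2\zeta(w).
\end{equation}
In particular, for $0\le t<\pi/2$ the point $\zeta(e^{it})$ lies on the level set
\begin{equation}\label{level}
a\sinh^2\xi+b\sin^2\eta=\sqrt{\theta^2+\lambda^2}-\theta,\qquad\lambda=A\cos t,
\end{equation}
and has $\xi>0$ and $0\le\eta\le\pi$. The boundary arc runs from the real axis to $i\pi$, so it meets the line $\eta=\pi/2$. At such a point the left side of (\ref{level}) exceeds $b$, which means $\lambda>k$. Since $\lambda$ decreases with $t$, we conclude that
\begin{equation}\label{cross}
A\cos t>k\quad\text{whenever}\quad\Im\zeta(e^{it})\le\pi/2 .
\end{equation}
In particular $A>k$.

\emph{Step 2: the case $k=0$.} Here $\theta=1$, $\xi_0(\lambda)=\frac12\arsinh\lambda$ and $\rho=\xi_0/\lambda$. By (\ref{level}), $\Re\zeta(e^{it})=\frac12\arsinh(A\cos t)$. The function $(\zeta(w)-\pi w)/\lambda(w)$ is analytic near $\overline{\mathbb D}$ and vanishes at $0$. Its real part on the circle is $\rho(A|\cos t|)-\pi/A$, which must have mean zero. Thus
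\begin{equation}\label{Astar}
\int_0^{\pi/2}\frac{\arsinh(A\cos t)}{\cos t}\,dt=\pi^2 .
\end{equation}
This is the equation $\Lambda'(A)=0$. The first Fourier coefficient of $\Re\zeta(e^{it})$ gives
\begin{equation}\label{kstar}
c=\frac{A\zeta'(0)}8=\frac A{4\pi}\int_0^{\pi/2}\arsinh(A\cos t)\cos t\,dt ,
\end{equation}
which equals $\Lambda(A)$ by (\ref{Astar}). In the remaining steps $k>0$.

\emph{Step 3: an elliptic integral that is analytic in the disc.} For finite $\lambda\notin\{0,\pm k\}$, the equation
\[
g^2=\lambda^2+k^2\sinh^2\zeta
\]
defines a nonsingular elliptic curve in the coordinate $e^\zeta$, with holomorphic differential $d\zeta/g$. By (\ref{first}), the curve with parameter $\lambda(w)$ contains the points $(0,\lambda(w))$ and $(\zeta(w),G(\zeta(w)))$. Let $Z(w)$ be the integral of $d\zeta/g$ between them. Since $G/\lambda\to1$ as $w\to0$, for small $w$ we may take
\begin{equation}\label{Z}
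Z(w)=\frac1\lambda\int_0^{\zeta(w)}\Big(1+\frac{k^2\sinh^2\zeta}{\lambda^2}\Big)^{-1/2}d\zeta=\frac{16c}{A^2}\,w^2+O(w^4).
\end{equation}
This germ is even and has real coefficients. For $0<|w|<1$ we have $\lambda(w)\notin[-A,A]$, so the curves are nonsingular and $Z$ continues along every path in the punctured disc. It is single-valued around $0$. Hence $Z$ is analytic in $\mathbb D$.

On the radius from $0$ to $i$, both $\lambda$ and $\zeta$ are imaginary. The radicand in (\ref{Z}) stays positive on the straight path, so that integral formula remains valid. Splitting the path at $i\pi$ gives
\[
Z(w)=\Pi(\lambda(w))+I(w),\qquad
\Pi(\lambda)=\frac i\lambda\int_0^\pi\Big(1-\frac{k^2\sin^2\eta}{\lambda^2}\Big)^{-1/2}d\eta ,
\]
where $I$ is the integral starting from $(i\pi,\lambda)$. The complete elliptic integral $\Pi$ is analytic off $[-k,k]$. It is bounded up to this cut, apart from logarithmic growth at $0$ and $\pm k$. When $w$ approaches the circle within the first quadrant, $\lambda(w)$ approaches the real axis from below. Away from those singular points, $\Re\Pi$ then tends to $-\varpi(\lambda)$, where
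\[
\varpi(\lambda)=\int_{\{0<\eta<\pi:\ k\sin\eta>\lambda\}}\frac{d\eta}{\sqrt{k^2\sin^2\eta-\lambda^2}} .
\]

\emph{Step 4: the boundary values of $I$.} We show that $I$ continues analytically along the closed arc $w=e^{it}$, $0\le t\le\pi/2$, and that $\Re I=\rho(A\cos t)$ for $t<\pi/2$.

The function $\nu(w)=(\zeta(w)-i\pi)/\lambda(w)$ is analytic near $i$, and $\nu(i)=\zeta'(i)/A>0$. The substitution $\zeta=i\pi+\lambda\nu$ gives
\begin{equation}\label{Ii}
I(w)=\int_0^{\nu(w)}\big(1+k^2\lambda^{-2}\sinh^2(\lambda\nu)\big)^{-1/2}d\nu ,
\end{equation}
which is analytic near $w=i$.

For $t<\pi/2$, use the following path. Go horizontally from $i\pi$ to $\xi_0(\lambda)+i\pi$, with $g>0$. Then follow the level set (\ref{level}) as a graph $\xi=\xi(\eta)>0$, with $\eta$ decreasing from $\pi$ to $\Im\zeta(e^{it})$. This graph exists. If $\Im\zeta(e^{it})\ge\pi/2$, then $\xi(\eta)\ge\Re\zeta(e^{it})>0$ on the whole range. Otherwise (\ref{cross}) shows that the right side of (\ref{level}) exceeds $b$, so $\xi(\eta)>0$ for every $\eta$.

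By (\ref{ident}), the continuous branch of $g$ on the graph is $4\partial Q$. It has positive real part, and by (\ref{Gb}) it ends at $G(\zeta(e^{it}))$. These paths vary continuously with $t$, and $g$ has no zero on them, so they define an analytic continuation along the arc. As $t\to\pi/2$, the path written in the variable $\nu$ lies within $o(1)$ of the segment $[0,\nu(i)]$. The continuation therefore agrees with (\ref{Ii}).

The horizontal piece contributes $\rho(\lambda)$. On the level set, $2\Re(\bar g\,d\zeta)=dH=0$, so $d\zeta/g$ is purely imaginary. This proves the claim.

\emph{Step 5: two Fourier coefficients.} By Steps 3 and 4 and symmetry, $Z$ is bounded apart from logarithmic growth at finitely many boundary points. Hence it belongs to the Hardy space $H^2(\mathbb D)$, and
\[
\Re Z(e^{it})=(\rho-\varpi)(A|\cos t|)\quad\text{almost everywhere}.
\]
Comparison with (\ref{Z}) yields
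\[
\int_0^{\pi/2}(\varpi-\rho)(A\cos t)\,dt=0,\qquad
\frac4\pi\int_0^{\pi/2}(\rho-\varpi)(A\cos t)\cos2t\,dt=\frac{16c}{A^2}.
\]
On the other hand, Fubini's theorem and the substitution $\lambda=k\sin\eta\sin t$ show that, for every $A'>k$,
\[
\Lambda(A')=\frac1{2\pi}\int_0^{A'}(\varpi-\rho)(\lambda)\sqrt{A'^2-\lambda^2}\,d\lambda .
\]
The first Fourier identity is therefore $\Lambda'(A)=0$. With $\cos2t=1-2\sin^2t$, the second becomes $c=\Lambda(A)$.
\end{proof}

\begin{remark}
The quantity $H$ in (\ref{ident}) has the form of the invariant of the integrable discrete pendulum; see \cite{Suris} for maps of this type. That analogy suggested Step 1.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th1}]
By the lemmas, (\ref{point}) holds with $c=\kappa(\alpha)$ for $0<\alpha<1$. For $\alpha\in\{0,1\}$ it holds with $c=2$ and $U=2\Re z$, because $|1-z|^2-1\ge2\log|1-z|$. After rescaling $u$ and $v$, we may assume $\sigma_1=\sigma_2=1$.

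We use lifting and Fredholm determinants, as in the theory of sampled-data and periodic systems \cite{BP,SB}. Consider a system $\dot x=\mathsf Ax+\mathsf Bf$ with output $\mathsf Cx$ on $[0,\tau]$, and impose the boundary condition $x(0)=qx(\tau)$, $q\in\mathbb C$. Its input-output operator on $L^2[0,\tau]$ is
\begin{equation}\label{lift}
\mathcal G(q)=\mathcal G(0)+q\,\mathcal O(I-q\Psi)^{-1}\mathcal C .
\end{equation}
Here $\Psi$ is the transition matrix over $[0,\tau]$, $\mathcal O$ maps an initial state to the free output, and $\mathcal C$ maps an input to the forced final state. The operator $\mathcal G(0)$ is a Hilbert--Schmidt Volterra operator, so it has no nonzero eigenvalue.

Let $R(q)=(R_{ij}(q))$ be the operator (\ref{lift}) of the closed loop from $(n_1,n_2)$ to $(u,v)$, and put
\[
N(q)=\alpha\big(\|R_{11}\|_{\HS}^2+\|R_{12}\|_{\HS}^2\big)+\beta\big(\|R_{21}\|_{\HS}^2+\|R_{22}\|_{\HS}^2\big).
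\]
By the It\^o isometry, $N(0)=E\int_0^\tau(\alpha|u|^2+\beta|v|^2)\,dt$. By exponential stability, the closed-loop transition matrix satisfies $\|\Psi_{\rm cl}\|\le\frac12$ for large $\tau$. For the same reason, the closed-loop $\mathcal O$ and $\mathcal C$ are bounded in Hilbert--Schmidt norm uniformly in $\tau$, and $\|R(0)\|_{\HS}=O(\sqrt\tau)$. Hence
\begin{equation}\label{Nq}
N(q)=N(0)+O(\sqrt\tau)\quad\text{uniformly for }|q|\le1 .
\end{equation}

Let $\mathcal G_1(q)$ and $\mathcal G_2(q)$ be the operators of $F_2PF_1$ and $K_2$. Put $L=\mathcal G_2\mathcal G_1$ and $T=-R_{11}$. For all but finitely many $q\in\overline{\mathbb D}$, the loop equations give $S:=(I-L)^{-1}=I-T$ and
\[
R_{11}=S\mathcal G_2\mathcal G_1,\qquad R_{12}=S\mathcal G_2,\qquad R_{21}=\mathcal G_1S,\qquad R_{22}=\mathcal G_1S\mathcal G_2 .
\]
Thus $T(0)$ is of trace class, and by (\ref{lift}) the map $q\mapsto T(q)$ is analytic in trace norm near $\overline{\mathbb D}$. Let $z_j(q)$ be the nonzero eigenvalues of $T(q)$, with algebraic multiplicity.

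The operators $R_{11}$ and $R_{22}$ have the same nonzero eigenvalues, and $R_{12}R_{21}=-T(I-T)$. Also
\[
\alpha\|R_{12}\|_{\HS}^2+\beta\|R_{21}\|_{\HS}^2\ge\theta\|R_{12}R_{21}\|_{\tr}.
\]
Weyl's inequalities \cite{Simon} bound the $\ell^1$ and $\ell^2$ norms of the eigenvalues by the trace and Hilbert--Schmidt norms. With (\ref{point}), they give
\begin{equation}\label{weyl}
N(q)\ge\sum_j\Phi(z_j(q))\ge\kappa(\alpha)\log|\det(I-T(q))|+\sum_jU(z_j(q)).
\end{equation}
We average the two terms on the right over $|q|=1$.

For the first term, let $\Psi_{\rm o},\mathcal O_{\rm o},\mathcal C_{\rm o}$ belong to the open-loop cascade $K_2F_2PF_1$. Closing the loop gives $\Psi_{\rm cl}=\Psi_{\rm o}+\mathcal C_{\rm o}(I-L(0))^{-1}\mathcal O_{\rm o}$. Since $\det(I-L(0))=1$, formula (\ref{lift}) yields
\[
\det(I-T(q))=\frac1{\det(I-L(q))}=\frac{\det(I-q\Psi_{\rm o})}{\det(I-q\Psi_{\rm cl})}.
\]
The matrix $\Psi_{\rm o}$ is block triangular, and one diagonal block is the transition matrix of $P$. Its eigenvalues therefore include $e^{p_1\tau},\dots,e^{p_n\tau}$. By Jensen's formula, the mean of $\log|\det(I-T(q))|$ is at least $h\tau$.

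For the second term, fix $M>\max_{|q|\le1}\|T(q)\|$. Replace $U$ in $|z|<\epsilon$ by its Poisson integral, and subtract the value of the result at $0$. This gives a subharmonic function $U_\epsilon$. Since $U=O(|z|)$, we have $U_\epsilon\to U$ as $\epsilon\to0$. The Schwarz lemma for harmonic functions also gives $|U_\epsilon(z)|\le M'|z|$ for $|z|\le M$, with $M'$ independent of $\epsilon$. By the Riesz decomposition,
\[
U_\epsilon(z)=\int\log|1-z/z'|\,d\mu(z')+\Re f(z)\qquad(|z|<M),
\]
where $\mu$ is a finite positive measure on $\epsilon\le|z'|\le M$, and $f$ is analytic with $f(0)=0$. Lidskii's theorem \cite{Simon} now gives
\[
\sum_jU_\epsilon(z_j(q))=\int\log|\det(I-T(q)/z')|\,d\mu(z')+\Re\tr f(T(q)).
\]
The determinant and the trace are analytic in $q$. At $q=0$ they equal $1$ and $0$, because $T(0)$ is a Volterra operator. Hence the mean of the left side over $|q|=1$ is nonnegative. As $\sum_j|z_j(q)|\le\|T(q)\|_{\tr}$ is bounded, dominated convergence gives the same conclusion for $U$.

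Combining (\ref{Nq}) and (\ref{weyl}), we obtain $N(0)\ge\kappa(\alpha)h\tau-O(\sqrt\tau)$, which proves (\ref{lower}).
\end{proof}

\begin{remark}
The bound also covers the band-limited channels of \cite{Chen} when their noises are white ($H_1=H_2=1$) and their filters have $H_\infty$ norm at most one. One applies Theorem \ref{th1} to the filtered channel inputs, whose powers do not exceed those of the unfiltered ones.
\end{remark}

Under Assumption \ref{as}, there is no obstruction other than (\ref{lower}).

\begin{theorem}\label{th2}
Let Assumption \ref{as} hold. A stabilizing linear scheme satisfying (\ref{power}) exists if and only if
\begin{equation}\label{region}
\alpha\gamma_1+(1-\alpha)\gamma_2>\kappa(\alpha)\qquad\text{for all }\alpha\in[0,1].
\end{equation}
In that case the scheme can be taken LTI, with scalar channels, $F_2=1$, and $F_1$ and $F_1^{-1}$ stable and proper.
\end{theorem}

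\begin{proof}
Necessity follows from Theorem \ref{th1}. For sufficiency, let $d\ge1$ be the relative degree of $P$, and put
\[
B(s)=\prod_{j=1}^n\frac{s-p_j}{s+\bar p_j}=1-\frac{2h}s+O(s^{-2}).
\]
Let $\mathcal T$ be the convex set of stable real-rational $T$ of relative degree at least $2d$ for which $(1-T)/B$ is stable. Write
\[
J_\alpha(T)=\frac1{2\pi}\int_{\mathbb R}\Phi(T(i\omega))\,d\omega=\|T\|_2^2+\theta\|T(1-T)\|_1 .
\]

\emph{Step 1: $\inf_{\mathcal T}J_\alpha\le\kappa(\alpha)h$.} Let $f$ be bounded and harmonic in the right half-plane, continuous up to the imaginary axis, and integrable on it. Poisson's formula gives
\[
\frac1{2\pi}\int_{\mathbb R}f(i\omega)\,d\omega=\lim_{s\to+\infty}\frac{sf(s)}2 .
\]
For $0<\alpha<1$ take $T_*=\varphi(B)$, which is $O(s^{-2})$. By Lemma \ref{le1}, the formula applies to $f=U(T_*)$ and to $f=\log|(1-T_*)/B|$. The limits are $0$ and $h$. Equality holds in (\ref{point}) along the axis, so $J_\alpha(T_*)=\kappa(\alpha)h$.

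Write $\varphi(q)=(1-q)^2\psi(q)$ and replace $\psi$ by its Taylor polynomials. This gives real polynomials in $B$, with constant term $1$, whose costs tend to $\kappa(\alpha)h$. For $\alpha\in\{0,1\}$ use $1-B$ instead; the formula with $f=2\Re(1-B)$ gives $\|1-B\|_2^2=2h$. In either case, multiplication by
\[
\Big(\frac{1-B}{1-(1-\delta)B}\Big)^{2d},\qquad0<\delta<1,
\]
produces an element of $\mathcal T$. On the axis this factor is bounded by $4^d$ and tends to $1$ almost everywhere as $\delta\to0$. Dominated convergence completes the step.

\emph{Step 2: one $T$ for all weights.} The identity
\[
\Phi(z)=(1-\theta)|z|^2+\theta\big[\tfrac12(|z|+|1-z|)^2+\Re z-\tfrac12\big]
\]
shows that $J_\alpha(T)-h(\alpha\gamma_1+\beta\gamma_2)$ is convex in $T$. It is continuous and concave in $\alpha\in[0,1]$. Its infimum over $T$ is upper semicontinuous in $\alpha$, and is negative by Step 1 and (\ref{region}), so it has a negative maximum. By Fan's minimax theorem \cite{Fan}, the infimum and the maximum can be interchanged. Thus some $T\in\mathcal T$ makes the expression negative for every $\alpha$.

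Put $X=h\gamma_1-\|T\|_2^2$ and $Y=h\gamma_2-\|T\|_2^2$. Taking $\alpha=1$, then $\alpha=0$, and then $\alpha=Y/(X+Y)$ gives
\begin{equation}\label{XY}
X>0,\qquad Y>0,\qquad XY>\|T(1-T)\|_1^2 .
\end{equation}

\emph{Step 3: dividing the loop between filter and controller.} We use the Cauchy--Schwarz factorization idea of \cite{JRB}. For $0<\epsilon<1$, the function
\[
\frac{(1+\omega^2)^d\,|T(i\omega)|+\epsilon}{|1-T(i\omega)|+\epsilon}
\]
is even, continuous and positive on the extended real line. By the Weierstrass and Fej\'er--Riesz theorems, it is approximated within a factor $1\pm\epsilon$ by some $|W_0(i\omega)|^2$, where $W_0$ is real-rational and $W_0^{\pm1}$ are stable and proper. For $W=W_0/(s+1)^d$, both $\|T/W\|_2^2$ and $\|(1-T)W\|_2^2$ are at most $\|T(1-T)\|_1+O(\epsilon)$. By (\ref{XY}), we can take $\epsilon$ small and multiply $W$ by a constant so that
\begin{equation}\label{W}
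\sigma_2^2\|T/W\|_2^2<\sigma_1^2X,\qquad \sigma_1^2\|(1-T)W\|_2^2<\sigma_2^2Y .
\end{equation}
Set
\[
F_1=\frac W{BP},\qquad F_2=1,\qquad K_2=-\frac{TB}{(1-T)W}.
\]
By Assumption \ref{as}, $F_1^{\pm1}$ are stable and proper, and $K_2$ is strictly proper. The closed loop is
\[
u=-Tn_1-\frac{TB}W\,n_2,\qquad y=\frac{(1-T)W}B\,n_1-Tn_2 .
\]
All four transfer functions are stable, and $PF_1$ contains no unstable cancellation. So the loop is internally stable. The inequalities (\ref{W}) are exactly the constraints (\ref{power}).
\end{proof}

\begin{corollary}\label{cor}
Let Assumption \ref{as} hold and let $\gamma_1=\gamma_2=\gamma$. A stabilizing linear scheme satisfying (\ref{power}) exists if and only if
\[
\gamma>\kappa_*:=\frac{A_*}{4\pi}\int_0^{\pi/2}\arsinh(A_*\cos t)\cos t\,dt ,
\]
where $A_*$ is the unique positive solution of (\ref{Astar}).
\end{corollary}

\begin{proof}
By (\ref{kstar}), $\kappa_*=\kappa(\frac12)$, so the condition is necessary. If it holds, Step 1 above gives $T\in\mathcal T$ with $J_{1/2}(T)<\gamma h$. Then (\ref{XY}) holds with $X=Y$, and Step 3 applies.
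\end{proof}

We now return to tracking. As in \cite{Chen}, the up-link input is the plant output, so that $F_2=1$. Let $J^*$ be the infimum of $\Pw(r-y)$ over the stabilizing linear schemes of this form that satisfy (\ref{power}).

\begin{theorem}\label{th3}
Let Assumption \ref{as} hold, and put
\[
Y_0=\sigma_2^2h\sup_{0\le\alpha<1}\frac{\kappa(\alpha)-\alpha\gamma_1}{1-\alpha}.
\]
The tracking problem is feasible if and only if $\gamma_1>2$ and $\Gamma_y>Y_0$. In that case
\[
J^*=Y_0+\Big(\sigma_r-\sqrt{\Gamma_y-Y_0}\Big)_+^2 .
\]
\end{theorem}

\begin{proof}
In a feasible scheme, write $y=g(t)C+y_n$, where $g$ is deterministic and $y_n$ is the response to the noises. Put $N_\tau=\tau^{-1}E\int_0^\tau y_n^2\,dt$ and $g_\tau=(\tau^{-1}\int_0^\tau g^2dt)^{1/2}$. The noise part of $u$ has power less than $\Gamma_u$. Theorem \ref{th1} therefore gives $\gamma_1>2$ and $\liminf N_\tau\ge Y_0$. Since $\limsup(N_\tau+\sigma_r^2g_\tau^2)<\Gamma_y$, it follows that $\Gamma_y>Y_0$ and $\limsup\sigma_rg_\tau\le\sqrt{\Gamma_y-Y_0}$. By the triangle inequality, the mean square error over $[0,\tau]$ is at least $N_\tau+(\sigma_r-\sigma_rg_\tau)_+^2$. This proves the lower bound.

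Conversely, suppose that $\gamma_1>2$ and $\Gamma_y>Y_0$. Choose $g\in[0,1]$ and $\epsilon>0$ with $g^2\sigma_r^2+Y_0+\epsilon<\Gamma_y$. The limits $(\Gamma_u,Y_0+\epsilon)$ satisfy (\ref{region}), so the proof of Theorem \ref{th2} supplies $T$ and $W$ for them. Replace $W$ by $W(s)(s+M\delta)/(s+\delta)$, define $F_1,K_2$ as before, and use
\[
u=\frac g{(PF_1)(0)}\,r+K_2(y+n_2-gr).
\]
In steady state the reference contributes $gC$ to $y$. It adds $g^2\sigma_r^2/(M|W(0)|)^2$ to the power of $u$, where $W(0)\neq0$ refers to the original $W$. Choose $M$ so large that this fits within the slack in the constraint on $u$. As $\delta\to0$, the noise powers tend to their original values by dominated convergence. For small $\delta$ the scheme is therefore feasible, with error less than $Y_0+\epsilon+(1-g)^2\sigma_r^2$. Taking the infimum over $g$ and $\epsilon$ completes the proof.
\end{proof}

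\section{Numerical Studies}\label{se4}

The decimals below are numerical evaluations and are not used in any proof.

\medskip\noindent{\bf Example 1:} To evaluate the equal-SNR threshold, put $\ell=\log4A$. For large $A$, the left side of (\ref{Astar}) and the right side of (\ref{kstar}) are, respectively,
\[
\frac{\ell^2}2+\frac{\pi^2}{24}+\frac{2\ell-1}{16A^2}+O(\ell A^{-4}),\qquad
\frac1{4\pi}\Big(A(\ell-1)+\frac\ell{4A}\Big)+O(\ell A^{-3}).
\]
These give $A_*\approx19.35$ and $\kappa_*\approx5.162$. Each link thus needs about $2.58$ times the power, or $4.12$ dB more, than it would if the other link were noiseless.

\medskip\noindent{\bf Example 2:} Let $P=1/(s-p)$ with $p>0$, and let $\sigma_1=\sigma_2=1$ and $F_2=1$. Restrict $F_1$ to a constant gain $f\neq0$. The two scalar Riccati equations of LQG control give
\[
\min_{K_2}\big(\Pw(u)+\Pw(y)\big)=x+\frac{x^2}{x-2p},\qquad x=p+\sqrt{p^2+f^2}.
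\]
The minimum over $f$ is $(6+4\sqrt2)p$, an average of about $5.828\,p$ per link. A dynamic filter lowers this to $\kappa_*p\approx5.162\,p$, so filter dynamics help even for a first-order plant. By Theorem \ref{th1}, no linear scheme lowers it further.

\medskip\noindent{\bf Example 3:} The plants
\[
\frac1{s-3},\qquad\frac1{(s-1)^3},\qquad\frac{s+2}{(s-2)(s^2-s+100)}
\]
all have $h=3$. They therefore have the same power region and the same $J^*$. Corollary \ref{cor} and Theorem \ref{th1} imply $\kappa(\alpha)\le\kappa_*$ for all $\alpha$, so $\gamma_1=\kappa_*$ gives $Y_0=\kappa_*\sigma_2^2h$. With $\sigma_1=\sigma_2=0.1$, $\Gamma_u=0.03\kappa_*$ and $\Gamma_y=\sigma_r=1$, we obtain $Y_0\approx0.155$ and $J^*\approx0.161$.

\section{Conclusions}\label{se5}

For scalar minimum phase plants without imaginary poles, we have found all pairs of channel powers that allow linear stabilization over two white Gaussian links. The region is a fixed convex set, scaled by the noise intensities and by the sum of the unstable poles. It also determines the optimal tracking error for a constant random reference. The necessary conditions hold for multivariable plants and for time-varying linear schemes.

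For multivariable or non-minimum phase plants we have proved only the outer bound. Colored noise and nonlinear coding are outside the present results. In particular, $\kappa_*$ is a limit on linear schemes, and we make no claim that it binds nonlinear ones.

\end{document}
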